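\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\begin{document}

\title[Maximal deviation of the pair correlation statistics]{On the maximal deviation of the pair correlation statistics for determinantal point processes on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the pair correlation statistics of a single sample of $N$ points, at all distances simultaneously. For the spherical ensemble, and for the harmonic ensemble on spheres and projective spaces of dimension $d\ge2$, we prove that its maximal deviation from an explicit function is almost surely $O(N^{-1/(2d)}\sqrt{\log N})$. The rate is sharp: after normalisation the maximal deviation has a Gumbel limit law, whose constants we compute. The upper bound also holds, around the mean, for jittered sampling on diameter-bounded equal-area partitions, whereas for i.i.d.\ points the maximal deviation does not tend to zero. We also find the limit law of the separation distance of the harmonic ensemble.
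\end{abstract}

\maketitle

\section{Introduction}

A sequence in $[0,1]$ has \textit{Poissonian pair correlations} if, for each $s\ge 0$, about $2sN$ ordered pairs among its first $N$ terms lie within distance $s/N$, as happens almost surely for independent uniform points. The notion carries over to manifolds \cite{Marklof}. For points $x_1,\dots,x_N$ on the sphere $\mathbb S^d$ with geodesic distance $\vartheta$, the relevant statistic is
$$G_{s,N}=\frac1N\,\#\left\{(i,j): i\ne j,\ \vartheta(x_i,x_j)\le sN^{-1/d}\right\}.$$

Manskova \cite{Manskova} studied $\lim_{N\to\infty}\E[G_{s,N}]$, for fixed $s$, in three determinantal models: the spherical ensemble, the harmonic ensemble and jittered sampling. For the harmonic ensemble she showed that the limit is asymptotic to an explicit multiple of $s^{d+2}$ as $s\to0$, and agrees with the i.i.d.\ value up to $O(1)$ as $s\to\infty$.

Here we describe the random function $s\mapsto G_{s,N}$ itself, on its whole range. Let $d\ge2$, let $v(s)$ be $N$ times the normalised area of a cap of radius $sN^{-1/d}$, and put
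\begin{equation}\label{DN}
D_N=\sup_{s\ge0}\left|G_{s,N}-v(s)+\Phi(s)\right|.
\end{equation}
For the harmonic ensemble we take $\Phi(s)=d\int_0^{\kappa s}J_{d/2}(t)^2t^{-1}\dd t$, where $\kappa=(d!/2)^{1/d}$. Our main result (Proposition \ref{harmonic}) is that $D_N=O(N^{-1/(2d)}\sqrt{\log N})$ almost surely, and that
$$\lim_{N\to\infty}\PP\left(\frac{N^{1/d}D_N^2}{2\gamma a_*}-\frac{\log N}{d}\le t\right)=\exp\left(-\frac1\gamma\sqrt{\frac{8}{d-1}}\,e^{-t}\right)$$
with explicit constants $\gamma$ and $a_*$. The same holds, with other constants and profiles, on projective spaces and for the spherical ensemble. For jittered sampling on diameter-bounded equal-area partitions we prove the almost sure bound around the mean, but no limit law. For i.i.d.\ points no such uniform law holds, so the models differ from the i.i.d.\ case on large scales as well as on small ones. On small scales, we show that the coefficient of $s^{d+2}$ found in \cite{Manskova} determines the limit law of the smallest distance (Proposition \ref{separation}).

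Let us mention the closest earlier results. The discrepancy bound of \cite{BEGLM} for the harmonic ensemble, applied to caps centred at the points, gives an estimate for $D_N$ that grows like a power of $N$. Central limit theorems for local statistics under fast decay of correlations are proved in \cite{BYY,CXY}, and a functional version for Ripley's $K$-function in \cite{BS}. The harmonic kernel does not have such decay. Frommer and Hanke \cite{FH} compute the asymptotic variance of a fixed pair statistic for translation invariant projection kernels on $\mathbb R^d$. Limit laws for a single pair statistic are known for circular ensembles \cite{ASS}, for the projection onto one eigenspace of the sphere \cite{FGY}, and for Green energies of Bergman ensembles \cite{Wu}.

Our proofs combine the particle--hole formalism for fermions with Stein's method. We first develop these tools for general projection kernels of constant intensity, and then treat the three models in turn.

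\section{Preliminaries and Notation}

Throughout, $\M$ is a sphere or a projective space over $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, of real dimension $d\ge2$. We write $\vartheta$ for its geodesic distance, $\Delta$ for its diameter, $\sigma$ for its normalised volume, and $\omega_d$ for the area of $\mathbb S^d$. The letters $c,C$ denote positive constants independent of $N$ and $s$.

Under $\sigma$, the distance to a fixed point has a density $a(r)$ proportional to
$$\sin^{d-1}(\theta/2)\cos^{2\lambda+1}(\theta/2),\qquad \theta=\pi r/\Delta,$$
where $\lambda=d/2-1$ for the sphere and $\lambda=\frac12\dim_{\mathbb R}\mathbb F-1$ otherwise. Since $(\log a)''\le-c$, there is a unique maximum point $r_*$. It is interior, except for real projective spaces, where $r_*=\Delta$. In all cases $a'(r_*)=0$. Put
$$a_*=a(r_*),\qquad \nu=-a''(r_*)/a_*,$$
and let $\iota=1/2$ for real projective spaces and $\iota=1$ otherwise. On $\mathbb S^d$ we have $a_*=\omega_{d-1}/\omega_d$ and $\nu=d-1$.

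It is convenient to rescale:
$$\ell=N^{1/d},\qquad \vartheta_N=\ell\vartheta,\qquad \Delta_N=\ell\Delta,\qquad \mu=N\sigma.$$
Norms of functions refer to $\mu$. Let $B(x,s)=\{y:\vartheta_N(x,y)\le s\}$, $f_s(x,y)=\one_{B(x,s)}(y)$ and $v(s)=\mu(B(x,s))$. For $0<s<\Delta_N$,
\begin{equation}\label{vol}
v'(s)=\ell^{d-1}a(s/\ell)\le Cs^{d-1},\qquad |v''(s)|\le Cs^{d-2}.
\end{equation}
At distance $r$ from $o$, the Hessian of $\vartheta(o,\cdot)$ is $O(1/\min(r,\Delta-r))$. So if $m\le\vartheta_N(o,x)\le\Delta_N-m$ and $z$ is a tangent vector at $x$ with $|z|\le m/2$ and radial component $z_1$, then
\begin{equation}\label{flat}
\vartheta_N\big(o,\exp_x(z/\ell)\big)=\vartheta_N(o,x)+z_1+O(|z|^2/m).
\end{equation}
We identify kernels with integral operators. A kernel is \textit{zonal} if it depends only on the distance. By the Funk--Hecke formula, zonal kernels act as scalars on each eigenspace of the Laplacian, and so they commute.

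We need the following classical result on Gaussian extremes.

\begin{lemma}[\cite{Pickands}; {\cite[Chapter 12]{LLR}}; {\cite[Appendix]{BR}}]\label{pickands}
Let $\cZ$ be a continuous centred stationary Gaussian process on $\mathbb R$. Suppose that its covariance satisfies $\rho(t)=1-|t|/\gamma+o(|t|)$ as $t\to0$ and $\rho(t)=O(t^{-1}\log t)$ as $t\to\infty$. Then $\PP(\max_{[0,1]}|\cZ|>u)\le Cue^{-u^2/2}$ for $u\ge1$. If $T,u\to\infty$ and $Tue^{-u^2/2}\to\Lambda\in(0,\infty)$, then
$$\PP\Big(\max_{[0,T]}|\cZ|\le u\Big)\to\exp\Big(-\frac{2\Lambda}{\gamma\sqrt{2\pi}}\Big).$$
\end{lemma}

For later comparison we record what happens for independent points.

\begin{prop}\label{iid}
For i.i.d.\ uniform points, $\Var G_{s,N}=2(1-1/N)p(1-p)$ with $p=v(s)/N$. If $s=r\ell$ with $r\in(0,\Delta)$ fixed, then $G_{s,N}-\E[G_{s,N}]$ does not tend to $0$ in probability.
\end{prop}

\begin{proof}
The variables $f_s(x_i,x_j)-p$ have mean zero given either point, which gives the variance. For the same reason, a product of four of them has mean zero unless every index is repeated. There are $O(N^4)$ such products, so the fourth central moment of $G_{s,N}$ is bounded. The Paley--Zygmund inequality gives the second claim.
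\end{proof}

\section{Determinantal point processes}

We refer to \cite{HKPV} for background. Let $P$ be an orthogonal projection of rank $N$ on $L^2(\mu)$ whose kernel satisfies $K(x,x)=1$, and let $Q=I-P$. Choose an orthonormal basis $(e_p)_{p\ge1}$ such that $e_1,\dots,e_N$ span the range of $P$. The points of the process have joint density $|\Psi|^2$, where $\Psi=\det[e_p(x_j)]_{p,j\le N}/\sqrt{N!}$. We write $P_i,Q_i$ for $P,Q$ acting on the variable $x_i$, so that $Q_i\Psi=0$. Inner products are linear in the second argument.

For a bounded real zonal kernel $f$ put
$$W_f=\sum_{i\ne j}f(x_i,x_j),\qquad Y_f=W_f-\E W_f,\qquad v_f=\int f(x,y)\dd\mu(y).$$
Thus $NG_{s,N}=W_{f_s}$ and $\E W_f=\iint f\,(1-|K|^2)\dd\mu\dd\mu$. Let $E_f$ be the operator with kernel $f(x,y)K(x,y)$, and define
$$S\phi(x)=\phi(x)-\int|K(x,y)|^2\phi(y)\dd\mu(y),\qquad \cJ\phi=\Big(\int\overline{e_p}\,\phi\, e_k\dd\mu\Big)_{p>N\ge k}.$$
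We have $\int|K(x,y)|^2\dd\mu(y)=1$. By Parseval's identity, $\cJ^*\cJ=S$ and $0\le S\le I$. The error terms below are measured by the seminorm
$$\beta(f)=\|f\|_\infty+\sup_y\|f(\cdot,y)\|_2+\sup_y\|Sf(\cdot,y)\|_1+\|QE_fP\|_{\HS}.$$
The Schur test and the Cauchy--Schwarz inequality give $\|E_f\|\le\beta(f)$. Also $\|S^{1/2}fS^{1/2}\|\le\beta(f)$, because every non-zero eigenvalue of this compact self-adjoint operator is an eigenvalue of $Sf$ on $L^1(\mu)$.

We use the standard particle--hole formalism. Let $b_p^*,b_p$ be the creation and annihilation operators of $e_p$ on the fermionic Fock space over $L^2(\mu)$. Set $c_p=b_p^*$ for $p\le N$ and $c_p=b_p$ for $p>N$. The $c_p$ satisfy the canonical anticommutation relations and $c_p\Psi=0$. The Fock space is the orthogonal sum of the spaces $\cF_n$ spanned by the vectors $c_{p_1}^*\cdots c_{p_n}^*\Psi$. On $\cF_n$, a monomial
$$\sum w(p_1,\dots,p_j;q_1,\dots,q_k)\,c_{p_1}^*\cdots c_{p_j}^*c_{q_k}\cdots c_{q_1}$$
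vanishes if $n<k$. Otherwise it acts as $w\otimes I$, followed by antisymmetrisation and multiplication by $\sqrt{n!(n-k+j)!}/(n-k)!$. Its norm on $\cF_n$ is therefore at most
\begin{equation}\label{monomial}
(n+j)^{(j+k)/2}\|w\|,
\end{equation}
where $\|w\|$ is the operator norm of the matrix with rows $(p_1,\dots,p_j)$ and columns $(q_1,\dots,q_k)$. Define
\begin{gather*}
F_f(p,p';q,q')=\iint\overline{e_p(x)}e_{p'}(x)\,f(x,y)\,\overline{e_q(y)}e_{q'}(y)\dd\mu(x)\dd\mu(y),\\
A_f^*=\sum_{p,q>N\ge k,l}F_f(p,k;q,l)\,b_p^*b_q^*b_lb_k,\qquad \tau(f)=\|A_f^*\Psi\|.
\end{gather*}
The operator $A_f^*$ maps $\cF_n$ to $\cF_{n+4}$. The next lemma says that it behaves like a bosonic creation operator. A similar idea, for products of two fermionic operators, is used in the study of the Fermi gas \cite{BNPSS}.

\begin{lemma}\label{wick}
On antisymmetric functions of $N$ variables,
$$Y_f=A_f+A_f^*+R_f,\qquad \sum_{i\ne j}f(x_i,x_j)Q_i=A_f+v_f\sum_iQ_i+R_f',$$
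where $R_f$ and $R_f'$ map $\cF_n$ to $\cF_{n-2}\oplus\cF_n\oplus\cF_{n+2}$ with norm at most $C(n+1)^2\beta(f)$. If $QE_fP=0$, then $R_f\Psi=0$. Moreover, $[A_f,A_f^*]-\tau(f)^2$ has norm at most $C(n+1)^3\beta(f)^2$ on $\cF_n$.
\end{lemma}

\begin{proof}
Restrict each index of $F_f$ either to $\{1,\dots,N\}$ or to its complement, and divide the four indices into two non-empty groups, rows and columns. Suppose that whenever a pair $(p,p')$ or $(q,q')$ lies within one group, exactly one of its indices is at most $N$. We claim that the resulting matrix has norm at most $\beta(f)$. There are three cases.
\begin{itemize}
\item Both pairs are split. The matrix is then a block of multiplication by $f$ on $L^2(\mu\otimes\mu)$, in product bases made from $(e_p)$ and $(\overline{e_p})$. Its norm is at most $\|f\|_\infty$.
\item Exactly one pair is split. Up to symmetry, transposition and conjugation, the matrix sends $\phi\in L^2(\mu)$ to some Fourier coefficients of $y\mapsto\phi(y)\cJ f(\cdot,y)$. Its norm is at most $\sup_y\|f(\cdot,y)\|_2$.
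\item Neither pair is split. The matrix is $\cJ_1f\cJ_2^*$ with $\cJ_1,\cJ_2\in\{\cJ,\overline{\cJ}\}$. As $S$ is real, $\cJ_i^*\cJ_i=S$, and the norm is $\|S^{1/2}fS^{1/2}\|$.
\end{itemize}

Multiplication by $W_f$ is the operator $\sum F_f(p,p';q,q')b_p^*b_q^*b_{q'}b_{p'}$. Let colons denote normal ordering with respect to the $c_p$. Wick's theorem gives
$$Y_f=2\sum_{p,p'}\langle e_p,(v_f-E_f)e_{p'}\rangle\,{:}b_p^*b_{p'}{:}+\sum F_f(p,p';q,q')\,{:}b_p^*b_q^*b_{q'}b_{p'}{:}\,.$$
(Only finitely many terms contribute to a matrix element between basis vectors.) The sum $\sum_p{:}b_p^*b_p{:}$ is the particle number minus $N$, so the term with $v_f$ drops out. The quartic terms with four creators or four annihilators form $A_f^*+A_f$. Let $R_f$ be the rest. Its quartic terms are bounded by \eqref{monomial} and the claim. Its quadratic terms are bounded by \eqref{monomial}, with $\|w\|\le2\|E_f\|$ or $\|w\|=2\|QE_fP\|_{\HS}$. The only term of $R_f$ without an annihilator has kernel $-2QE_fP$.

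Inserting $Q_i$ restricts the original sum to $p'>N$. Then $b_{p'}$ is an annihilator and takes part in no contraction. The quadratic part has kernel $(v_f-E_f)Q$, the part with four annihilators is still $A_f$, and there is no constant term or pure creation term. This gives the second identity.

Finally, write $A_f^*=\sum w(p_1,\dots,p_4)c^*_{p_1}\cdots c^*_{p_4}$ with $w$ antisymmetric. By the claim, the matrix $w_j$ obtained by taking $j\in\{1,2,3\}$ of the indices as rows has norm at most $\beta(f)$. Normal ordering of $A_fA_f^*$ produces $A_f^*A_f$, the constant $\tau(f)^2$, and for each such $j$ a monomial with $j$ creators and $j$ annihilators whose kernel is a fixed multiple of $w_jw_j^*$. Now apply \eqref{monomial}.
\end{proof}

Let $M_f=\cJ f\cJ^{T}$ be the matrix with entry $F_f(p,k;q,l)$ in row $(p,k)$ and column $(q,l)$, where $p,q>N\ge k,l$. Let $\widetilde M_f$ have the entry $F_f(p,l;q,k)$ there. The anticommutation relations give
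\begin{equation}\label{cov}
\langle A_g^*\Psi,A_f^*\Psi\rangle=2\langle M_g-\widetilde M_g,M_f\rangle_{\HS}=2\Tr(SgSf)-2\langle\widetilde M_g,M_f\rangle_{\HS}.
\end{equation}
A translation invariant counterpart of this formula appears in \cite{FH}. The first case of the claim shows that $\|\widetilde M_f\|\le\|f\|_\infty$. Since $\|M_f\|_{\HS}^2=\Tr(SfSf)$, we also have
\begin{equation}\label{tau}
\tfrac12\tau(f)\le\|M_f\|_{\HS}=\|\widetilde M_f\|_{\HS}\le\|Sf\|_{\HS}\le\|f\|_2.
\end{equation}

Let $\mathcal L$ be the space of antisymmetric functions of $N$ variables that lie in $\cF_0\oplus\dots\oplus\cF_7$. For a unit vector $\xi\in\mathcal L$, let $\PP_\xi$ be the law under which the points have density $|\xi|^2$. Thus $\PP_\Psi=\PP$. It will be important that the following tail bound holds for all these laws.

\begin{lemma}\label{tail}
Let $\xi\in\mathcal L$ be a unit vector, and let $Z'$ be a centred Gaussian variable, possibly zero, independent of the points. If $t\ge2$, $\tau(f)^2+\Var Z'\le\bar\tau^2$ and $t^6\beta(f)\le\bar\tau$, then
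$$\PP_\xi\big(|Y_f+Z'|>t\bar\tau\big)\le Ct^2e^{-t^2/2}.$$
\end{lemma}

\begin{proof}
We drop $f$ from the notation. Let $\Pi_k$ project onto $\cF_{4k}\oplus\dots\oplus\cF_{4k+3}$, and let $\alpha_k=\|A^*\Pi_k\|=\|A\Pi_{k+1}\|$, with $\alpha_{-1}=0$. The commutator bound gives $\alpha_k^2\le\alpha_{k-1}^2+\tau^2+C(k+1)^3\beta^2$. Hence $\alpha_k\le\sqrt{k+1}\,\tau+C(k+1)^2\beta$.

Let $m$ be the even integer in $(t^2-2,t^2]$ and let $\delta=Cm^2\beta$. For $j,k\le m+1$, the norm of $\Pi_j(A+A^*+R)\Pi_k$ is at most $(\tau+\delta)\sqrt{\max(j,k)}$ if $|j-k|=1$, at most $\delta$ if $j=k$, and zero otherwise. These bounds are the matrix entries of multiplication by $(\tau+\delta)Z+\delta$ in the orthonormal Hermite basis $1,Z,\dots$, where $Z$ is standard normal. Insert $\sum_k\Pi_k$ between the factors of $Y^n$. For even $n\le m$ we obtain
\begin{align*}
\E_\xi Y^n&\le\E\left[(\|\Pi_0\xi\|+\|\Pi_1\xi\|Z)^2\big((\tau+\delta)Z+\delta\big)^n\right]\\
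&\le(\tau+2\delta)^n\,\E[(1+Z^2)(1+Z^n)]\le(m+4)(\tau+2\delta)^n\,\E Z^n.
\end{align*}
The odd moments of $Z'$ vanish, so the binomial formula yields
$$\E_\xi(Y+Z')^m\le(m+4)(\bar\tau+2\delta)^m\,\E Z^m.$$
Since $\delta\le C\bar\tau/m$ and $\E Z^m\le\sqrt2(m/e)^{m/2}$, Markov's inequality finishes the proof.
\end{proof}

Next comes an integration by parts formula. The operator $\sum_iQ_i$ plays the role of the number operator in the Malliavin--Stein method \cite{NP}. Put $h_i^g=\sum_{j\ne i}g(x_i,x_j)-v_g$, and note that $Y_g-2h_i^g$ does not depend on $x_i$.

\begin{lemma}\label{stein}
Suppose that $QE_fP=0$. Then $Y_f\Psi=A_f^*\Psi$. If $H,H_1,\dots,H_N$ are bounded functions of the points and $H_i$ does not depend on $x_i$, then
\begin{equation}\label{ibp}
\E[Y_fH]=\frac12\sum_i\big\langle Q_iY_f\Psi,(H-H_i)\Psi\big\rangle .
\end{equation}
Furthermore, $\sum_i\|Q_iY_f\Psi\|^2=2\tau(f)^2$, and
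\begin{equation}\label{gamma}
\sum_ih_i^gQ_iY_f\Psi=\Cov(W_f,W_g)\Psi+\xi,\qquad\xi\in\mathcal L,\quad\|\xi\|\le C\beta(g)\tau(f).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is part of Lemma \ref{wick}. Since $\sum_iQ_i=\sum_{p>N}b_p^*b_p$, it gives $\sum_iQ_iY_f\Psi=2Y_f\Psi$. Pairing this with $Y_f\Psi$ gives the norm identity. Pairing it with $H\Psi$ and using $Q_iH_i\Psi=0$ gives \eqref{ibp}. By Lemma \ref{wick}, the left side of \eqref{gamma} is $A_gA_f^*\Psi+R_g'A_f^*\Psi$, and the first term equals $\langle Y_g\Psi,Y_f\Psi\rangle\Psi$.
\end{proof}

To estimate $h_i^g$ for $g=f_s$, condition on $x_i=x$. The other points form the determinantal process of the projection $P_x$ with kernel $K(y,z)-K(y,x)K(x,z)$ \cite{ST}. Their number in $B=B(x,s)$ is a sum of independent Bernoulli variables \cite[Theorem 4.5.3]{HKPV}. Its mean lies in $[v(s)-1,v(s)]$, and its variance is
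$$\tfrac12\|[P_x,\one_B]\|_{\HS}^2\le2\langle\one_B,S\one_B\rangle+1\le3\beta(g).$$
The usual fourth moment bound and Bernstein's inequality give, for $t\ge2$,
\begin{equation}\label{degree}
\E|h_i^g|^4\le C\beta(g)^2,\qquad \PP(|h_i^g|>t)\le2\exp\left(-\frac{ct^2}{\beta(g)+t}\right).
\end{equation}

On small scales, \eqref{ibp} leads to a Poisson approximation.

\begin{lemma}\label{poisson}
If $QE_{f_s}P=0$, then the total variation distance between $U=NG_{s,N}/2$ and the Poisson law with the same mean is at most $4\sqrt{v(s)}$.
\end{lemma}

\begin{proof}
We may assume $v=v(s)\le1$ and $\bar U=\E U>0$. Let $\phi_{kl}=f_s\cdot(e_k\otimes e_l-e_l\otimes e_k)/\sqrt2$ for $k<l\le N$. Then $\bar U=\sum\|\phi_{kl}\|^2$, and \eqref{cov} gives $\Var U=\sum\|(Q\otimes Q)\phi_{kl}\|^2$. We have $Q\otimes Q\ge I-P\otimes I-I\otimes P$ and $\|P\one_{B(y,s)}\|_{\HS}^2=v$. Hence $\Var U\ge(1-2v)\bar U$.

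Let $n_i=\sum_{j\ne i}f_s(x_i,x_j)$, so that $\sum n_i=2U$ and $Q_in_i\Psi=Q_i(U-\bar U)\Psi$. Fischer's inequality $\rho_3(x,y,z)\le\rho_2(x,y)$ for the correlation functions gives $\E\sum n_i(n_i-1)\le2v\bar U$. Therefore
$$\sum_i\|n_i\Psi\|^2\le2(1+v)\bar U,\qquad\sum_i\|P_in_i\Psi\|^2=\sum_i\|n_i\Psi\|^2-2\Var U\le6v\bar U.$$
Let $g\colon\{0,1,\dots\}\to\mathbb R$ have increments bounded by $1/\bar U$. By \eqref{ibp},
$$\E[(U-\bar U)g(U)]=\frac12\sum_i\big\langle Q_in_i\Psi,(g(U)-g(U-n_i))\Psi\big\rangle.$$
Replacing $Q_i$ by $I$ changes the right side by at most $\sqrt{3v(1+v)}$. Replacing then $g(U-n_i)$ by $g(U-1)$ changes it by at most $v$. Thus $|\E[\bar Ug(U)-Ug(U-1)]|\le4\sqrt v$. The Stein--Chen lemma \cite[Lemma 1.1.1]{BHJ} bounds the total variation distance by the supremum of this expression over such $g$.
\end{proof}

\section{Uniform estimates}

We now consider a sequence of kernels as above, with $N\to\infty$. Almost sure statements hold for any coupling of the samples. Our first assumption is that, for all $x$ and $t\ge0$,
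\begin{equation}\label{T}
\int_{\vartheta_N(x,y)>t}|K(x,y)|^2\dd\mu(y)\le\frac C{1+t}.
\end{equation}

Let $B=B(o,s)$. The quantity $|S\one_B(x)|$ is the mass that $|K(x,\cdot)|^2$ puts on the other side of $\partial B$, so it is at most $C/(1+|\vartheta_N(o,x)-s|)$. By Fubini's theorem, its integral outside $B(o,2s)$ is at most $Cv(s)/(1+s)$. With \eqref{vol} we obtain, for $s\ge1$ and $0\le w\le s$,
\begin{equation}\label{shell}
\|S\one_B\|_1\le Cs^{d-1}\log(2+s),\qquad\int_{|\vartheta_N(o,x)-s|\ge w}|S\one_B|^2\dd\mu\le\frac{Cs^{d-1}}{1+w}.
\end{equation}
For $s\le1$, the norms $\|S\one_B\|_1$ and $\|S\one_B\|_2$ are bounded. Since $d/2\le d-1$, it follows that
\begin{equation}\label{sizes}
\tau(f_s)^2\le CN(1+s)^{d-1},\qquad\beta(f_s)\le C(1+s)^{d-1}\log(2+s)+\|QE_{f_s}P\|_{\HS}.
\end{equation}
The last term is at most $\sqrt N\le\ell^{d-1}$. In particular, $\tau(f_s)\le C\ell^{d-1/2}$ and $\beta(f_s)\le C\ell^{d-1}\log N$ for all $s$.

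\begin{prop}\label{uniform}
Assume \eqref{T}. Then almost surely
$$\sup_{s\ge0}|G_{s,N}-\E[G_{s,N}]|=O\big(N^{-1/(2d)}\sqrt{\log N}\big).$$
Moreover, for fixed $0<\eta\le1/2$, with probability tending to $1$,
\begin{equation}\label{modulus}
\sup_{|s-s'|\le\ell^{-\eta}}|Y_{f_s}-Y_{f_{s'}}|\le\ell^{d-1/2-\eta/3}.
\end{equation}
\end{prop}

\begin{proof}
Divide $[0,\Delta_N]$ into $O(N^{3/2})$ intervals of length at most $1/N$. On each of them $W_{f_s}$ is monotone, and its mean changes by $O(\ell^{d-1})$. So it suffices to consider the endpoints. Apply Lemma \ref{tail} with $t=3\sqrt{\log N}$ and $\bar\tau=C\ell^{d-1/2}$. The union bound gives a failure probability $O(N^{-2})$, and the Borel--Cantelli lemma proves the first claim.

For endpoints with $|s-s'|\le3\ell^{-\eta}$, \eqref{tau} gives $\tau(f_s-f_{s'})\le C\ell^{d-1/2-\eta/2}$. There are $O(N^3)$ such pairs, so the same choice of $t$ proves \eqref{modulus}.
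\end{proof}

For sharp results we need more symmetry. We call the sequence of kernels \textit{isotropic with profile $\Phi$} if the following conditions hold.
\begin{itemize}
\item[(I1)] $|K|$ is zonal, and $QE_{f_s}P=0$ for all $s$.
\item[(I2)] Uniformly in $s\ge0$,
$$\Phi_N(s):=\int_{B(x,s)}|K(x,y)|^2\dd\mu(y)=\Phi(s)+O(1/\ell),$$
where $\Phi(s)=\PP(|\zeta|\le s)$ for a random vector $\zeta$ in $\mathbb R^d$ with a radial density that is $O((1+|z|)^{-d-1})$.
\end{itemize}
Then \eqref{T} holds, and $\E[G_{s,N}]=v(s)-\Phi(s)+O(1/\ell)$. The coordinate $\zeta_1$ has a bounded density. Define
$$\psi(t)=\one_{\{t\le0\}}-\PP(\zeta_1>t),\qquad\gamma=2\int_{\mathbb R}\psi^2,\qquad\rho(w)=\frac2\gamma\int_{\mathbb R}\psi(t)\psi(t+w)\dd t.$$
As $|\psi(t)|\le C/(1+|t|)$, we have $\rho(w)=O(w^{-1}\log w)$ at infinity. The increment of $\PP(\zeta_1>\cdot)$ over a step $w$ is $O(|w|)$ in both $L^1$ and $L^\infty$. Hence $\gamma(1-\rho(w))=\int(\psi(t+w)-\psi(t))^2\dd t=|w|+o(|w|)$ as $w\to0$. So $\rho$ satisfies the assumptions of Lemma \ref{pickands}. By Plancherel's theorem,
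\begin{equation}\label{plancherel}
\gamma=\frac2\pi\int_0^\infty\big(1-\E e^{it\zeta_1}\big)^2\,\frac{\mathrm dt}{t^2}.
\end{equation}

\begin{lemma}\label{covariance}
Let the kernels be isotropic, let $s'\le s$, and suppose that $m=\min(s',\Delta_N-s)\ge1$. Then
$$\Cov(W_{f_s},W_{f_{s'}})=\gamma N\sqrt{v'(s)v'(s')}\,\rho(s-s')+O\big(Ns^{d-1}m^{-1/6}\big).$$
\end{lemma}

\begin{proof}
By \eqref{sizes} we may assume that $m$ is large. We use \eqref{cov} with $f=f_s$ and $g=f_{s'}$. Let $u_s(t)$ be the value of $S\one_{B(o,s)}$ where $\vartheta_N(o,\cdot)=t$, and let $U_s=u_s\sqrt{v'}$, extended by zero to $\mathbb R$. Zonal kernels commute, so $\Tr(SgSf)=N\int U_sU_{s'}$.

Put $w=m^{1/3}$ and let $\vartheta_N(o,x)=s+t$ with $|t|\le w$. A point with density $|K(x,\cdot)|^2$ can be written as $\exp_x(\zeta^N/\ell)$, where $\zeta^N$ is rotation invariant and $|\zeta^N|$ has distribution function $\Phi_N$. Conditioning on the direction shows that the distribution functions of $\zeta_1^N$ and $\zeta_1$ differ by $O(1/\ell)$. Also $\PP(|\zeta^N|>w)\le C/w$. By \eqref{flat},
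$$u_s(s+t)=\psi(t)+O(1/w+w^2/m+1/\ell)=\psi(t)+O(1/w).$$
By \eqref{vol}, $|\sqrt{v'(s+t)}-\sqrt{v'(s)}|^2\le Cs^{d-2}w\le Cs^{d-1}/w$. Using \eqref{shell} for $|t|>w$, we get
$$\int_{\mathbb R}\big|U_s(s+t)-\sqrt{v'(s)}\,\psi(t)\big|^2\dd t\le Cs^{d-1}m^{-1/3}.$$
The same holds for $s'$. So $2\Tr(SgSf)$ has the asserted form.

It remains to bound the second term in \eqref{cov}. Let $\varepsilon=s^{-1/3}$, and take an $\varepsilon$-net for $\vartheta_N$ with $n\le CN\varepsilon^{-d}$ points. Put $\hat f(x,y)=f(\hat x,y)$, where $\hat x$ is a net point nearest to $x$. Then $M_{\hat f}=\cJ\hat f\cJ^T$ has rank at most $n$, and
$$\|M_f-M_{\hat f}\|_{\HS}^2\le\|f-\hat f\|_2^2\le CNs^{d-1}\varepsilon.$$
Recall that $\|\widetilde M_g\|\le1$. By \eqref{tau} and \eqref{shell},
$$|\langle\widetilde M_g,M_f\rangle_{\HS}|\le\sqrt n\,\|M_{\hat f}\|_{\HS}+\|M_g\|_{\HS}\|f-\hat f\|_2\le CN\big(s^{(d-1)/2+d/6}+s^{d-7/6}\big).$$
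This is $O(Ns^{d-7/6})$, because $d\ge2$.
\end{proof}

\begin{prop}\label{general}
Let the kernels be isotropic with profile $\Phi$, and define $D_N$ by \eqref{DN}.
\begin{enumerate}
\item[(a)] Almost surely, $D_N=O(N^{-1/(2d)}\sqrt{\log N})$.
\item[(b)] If $s=s_N\to\infty$ and $\limsup s/\ell<\Delta$, then $\Var G_{s,N}\sim\gamma\,a(s/\ell)/\ell$, and the standardised statistic converges in law to a standard normal variable.
\item[(c)] For every $t\in\mathbb R$,
$$\lim_{N\to\infty}\PP\left(\frac{N^{1/d}D_N^2}{2\gamma a_*}-\frac{\log N}d\le t\right)=\exp\left(-\frac\iota\gamma\sqrt{\frac8\nu}\,e^{-t}\right).$$
In particular, $N^{1/(2d)}D_N/\sqrt{\log N}\to\sqrt{2\gamma a_*/d}$ in probability.
\end{enumerate}
\end{prop}

\begin{proof}
Part (a) follows from Proposition \ref{uniform} and (I2).

In (b) we have $v'(s)\ge cs^{d-1}$, so Lemma \ref{covariance} gives the variance. Write $X=Y_{f_s}/\tau$, and let $|\phi'|,|\phi''|\le2$. Apply \eqref{ibp} with $H=\phi(X)$ and $H_i=\phi(X-2h_i^{f_s}/\tau)$. Taylor's formula, \eqref{gamma} and \eqref{degree} give
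$$|\E[X\phi(X)-\phi'(X)]|\le\frac{C\beta}\tau+\frac{C\sqrt N\beta}{\tau^2}\le\frac{Cs^{(d-1)/2}\log(2+s)}{\sqrt N}\to0.$$
By Stein's lemma \cite[Lemma 2.4]{CGS}, this bounds the Wasserstein distance to the normal law.

We turn to (c). Let $\tau_*=(\gamma a_*)^{1/2}\ell^{d-1/2}$ and $X_s=Y_{f_s}/\tau_*$. Then
$$D_N=(\gamma a_*/\ell)^{1/2}\Big(\sup_s|X_s|+O(\ell^{-1/2})\Big).$$
Fix $t$, and call a positive sequence $u=u_N$ \textit{admissible} if $u^2/2=\log\ell+t+o(1)$. Adding $O(\ell^{-c})$ preserves admissibility. It suffices to show that $\PP(\sup_s|X_s|\le u)$ has the stated limit for every admissible $u$.

\smallskip
\textit{Step 1: discretisation.} By \eqref{sizes}, $\Var X_s\le C_1$ for some $C_1\ge1$. Fix $0<\varepsilon<1/(2C_1)$ and $\eta=\varepsilon/36$. By \eqref{modulus} we may restrict $s$ to the grid $\ell^{-\eta}\mathbb Z\cap[0,\Delta_N]$. There are $O(\ell^{2\varepsilon})$ grid points within $\ell^\varepsilon$ of $0$ or $\Delta_N$. At each of them $\PP(|X_s|>u)\le\ell^{-1/C_1+o(1)}$ by Lemma \ref{tail}, so they can be discarded. Let $\Sigma$ be the remaining set of $O(\ell^{1+\eta})$ points. On $\Sigma$, Lemma \ref{covariance} reads
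\begin{equation}\label{gridcov}
\Cov(X_s,X_{s'})=\alpha(s)\alpha(s')\rho(s-s')+O(\ell^{-6\eta}),\qquad\alpha(s)=\sqrt{a(s/\ell)/a_*}\le1.
\end{equation}

\smallskip
\textit{Step 2: comparison with a Gaussian vector.} Let $\Sigma'\subset\Sigma$ have $n$ points, and let $X=(X_k)_{k\in\Sigma'}$. Let $Z$ be a centred Gaussian vector, independent of the points, whose covariances also satisfy \eqref{gridcov}. We claim that for each admissible $u$ there are admissible $u_\pm$ with
\begin{equation}\label{compare}
\PP(|Z|_\infty\le u_-)-o(1)\le\PP(|X|_\infty\le u)\le\PP(|Z|_\infty\le u_+)+o(1).
\end{equation}
As in \cite{CCK}, we smooth the maximum and interpolate. The extra difficulty is that the error in \eqref{gamma} is controlled only in $L^2$. We overcome it by applying Lemma \ref{tail} to the error vector itself.

Let $p=\ell^\eta$. Take a smooth $\chi\colon\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and set
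$$g(y)=\chi\Big(\sum_k(|y_k|-u+1)_+^p\Big).$$
Then $g=1$ if $|y|_\infty\le u-(\log n)/p$, and $g=0$ if $|y|_\infty\ge u+1/p$. So \eqref{compare} follows if $\E g(X)-\E g(Z)\to0$ for every admissible $u$. On the support of $g$, H\"older's inequality gives $\sum_k(|y_k|-u+1)_+^{p-j}\le2n^{j/p}\le C$ for $j\le3$. Hence the absolute values of all partial derivatives of order $j\le3$ add up to at most $Cp^j$. A derivative involving $y_k$ vanishes unless $|y_k|>u-1$.

For $0<\theta<1$ let $X^\theta=\sqrt\theta X+\sqrt{1-\theta}Z$ and $\cE_k=\{|X_k^\theta|>u-2\}$. Since $\beta(f_s/\tau_*)\le C\ell^{-1/2}\log N$, Lemma \ref{tail} gives, uniformly in $\theta$ and in unit vectors $\xi\in\mathcal L$,
\begin{equation}\label{rare}
\PP_\xi(\cE_k)\le\ell^{-1+o(1)},\qquad\PP_\xi(\cE_k\cap\cE_l)\le\ell^{-2+o(1)}\quad\text{if }|k-l|>\ell^\eta.
\end{equation}
For the second bound, note that one of $|X_k^\theta\pm X_l^\theta|$ exceeds $2u-4$, and that \eqref{gridcov} allows $\bar\tau^2=2+o(1)$.

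Gaussian integration by parts gives
$$2\frac{\mathrm d}{\mathrm d\theta}\E g(X^\theta)=\theta^{-1/2}\sum_k\E[X_k\partial_kg(X^\theta)]-\sum_{k,l}\Cov(Z_k,Z_l)\,\E\,\partial_{kl}g(X^\theta).$$
Let $h_i=(h_i^{f_l}/\tau_*)_{l\in\Sigma'}$ and $h^*=\max_i|h_i|_\infty$. For fixed $Z$, apply \eqref{ibp} with $H=\partial_kg(X^\theta)$ and $H_i=\partial_kg(X^\theta-2\sqrt\theta h_i)$. By Taylor's formula,
$$\Big|\frac{H-H_i}{2\sqrt\theta}-\sum_lh_{i,l}\,\partial_{kl}g(X^\theta)\Big|\le r_k:=Cp^3(h^*)^2\big(\one_{\cE_k}+\one_{\{h^*>1/2\}}\big).$$
Lemma \ref{stein} gives $\sum_i\|Q_iX_k\Psi\|\le C\sqrt N$. Therefore
\begin{equation}\label{derivative}
2\Big|\frac{\mathrm d}{\mathrm d\theta}\E g(X^\theta)\Big|\le\sum_{k,l}\E_Z\big|\langle\xi_{kl},\partial_{kl}g(X^\theta)\Psi\rangle\big|+C\sqrt N\sum_k(\E r_k^2)^{1/2},
\end{equation}
where $\xi_{kl}=\sum_ih_{i,l}Q_iX_k\Psi-\Cov(Z_k,Z_l)\Psi$.

By \eqref{gamma} and \eqref{gridcov}, $\xi_{kl}\in\mathcal L$ and $\|\xi_{kl}\|\le C\ell^{-6\eta}$. By the Cauchy--Schwarz inequality, a non-zero term of the first sum is at most
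$$Cp^2\|\xi_{kl}\|\;\PP_{\xi_{kl}/\|\xi_{kl}\|}(\cE_k\cap\cE_l)^{1/2}\;\PP(\cE_k\cap\cE_l)^{1/2}.$$
There are $O(\ell^{1+3\eta})$ pairs with $|k-l|\le\ell^\eta$, and $O(\ell^{2+2\eta})$ others. By \eqref{rare}, the first sum is at most $\ell^{2\eta-6\eta+3\eta+o(1)}=o(1)$.

By \eqref{degree}, $h^*\le N^{-1/2}\log^2N$ outside an event of probability $O(e^{-c\log^3N})$. That event contributes $o(1)$, because $h^*\le N$ always. So the second term in \eqref{derivative} is at most
$$N^{-1/2}\,\ell^{1+\eta}\,\ell^{3\eta}\,\ell^{-1/2+o(1)}+o(1),$$
which is $o(1)$ since $N^{1/2}\ge\ell$. Integrating over $\theta$ proves \eqref{compare}.

\smallskip
\textit{Step 3: the Gaussian maximum.} Put $u_0=\sqrt{2\log\ell}$ and write $s=\ell(r_*+w/u_0)$. Let $\mathcal T=\mathbb R$ if $\iota=1$, and $\mathcal T=(-\infty,0)$ if $\iota=1/2$. Locally uniformly in $w\in\mathcal T$,
\begin{equation}\label{level}
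\frac{u^2}{2\alpha(s)^2}=\log\ell+t+\frac{\nu w^2}4+o(1).
\end{equation}
Since $(\log a)''\le-c$, the left side is at least $u^2/2+cw^2$ for all $s$.

Fix disjoint compact intervals $I_1,\dots,I_J\subset\mathcal T$. They correspond to intervals of $s$ with lengths $|I_j|\ell/u_0$ and mutual distances at least $c\ell/u_0$. Let $\Sigma'$ be the set of grid points in them. On the $j$th interval take $Z_s=\alpha(s)\cZ_j(s)$, where the $\cZ_j$ are independent stationary Gaussian processes with covariance $\rho$. By the decay of $\rho$, this vector satisfies \eqref{gridcov}.

By Kolmogorov's continuity theorem, the H\"older constant of exponent $2/5$ of $\cZ_j$ on a unit interval has all moments. So with probability $1-o(1)$ the maxima over the grid and over the full intervals differ by $O(\ell^{-\eta/3})$. Lemma \ref{pickands}, \eqref{level} and \eqref{compare} now show that all limit points of $\PP(\max_{\Sigma'}|X_s|\le u)$ lie between the smallest and the largest value of
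$$\exp\Big(-\frac{2e^{-t}}{\gamma\sqrt{2\pi}}\sum_j|I_j|e^{-\nu w_j^2/4}\Big),\qquad w_j\in I_j.$$

On $\Sigma\setminus\Sigma'$ we use \eqref{compare} with $Z_s=\alpha(s)\cZ_1(s)$. By Lemma \ref{pickands}, the probability that $|Z_s|$ exceeds an admissible level on a unit interval at position $w$ is at most $C(u_0/\ell)e^{-cw^2}$. Summing over these intervals gives
$$\limsup_{N\to\infty}\PP\Big(\max_{\Sigma\setminus\Sigma'}|X_s|>u\Big)\le C\int_{\mathcal T\setminus\bigcup I_j}e^{-cw^2}\dd w.$$
Finally, let the intervals become short and fill out $\mathcal T$. Since $\int_{\mathcal T}e^{-\nu w^2/4}\dd w=2\iota\sqrt{\pi/\nu}$, we obtain (c).
\end{proof}

\section{Spherical ensemble}

Alishahi and Zamani \cite{AZ} computed the mean number of close pairs in the spherical ensemble, and also the limit law of its smallest distance. In stereographic coordinates, its kernel with respect to $\mu$ is
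$$K(z,w)=\frac{(1+z\overline w)^{N-1}}{(1+|z|^2)^{(N-1)/2}(1+|w|^2)^{(N-1)/2}}.$$

\begin{prop}\label{spherical}
For the spherical ensemble on $\mathbb S^2$, all conclusions of Proposition \ref{general} hold with $\Phi(s)=1-e^{-s^2/4}$ and $\gamma=(4-2\sqrt2)/\sqrt\pi$. In particular, $D_N=O(N^{-1/4}\sqrt{\log N})$ almost surely, and
$$\lim_{N\to\infty}\PP\left(\frac{\sqrt N D_N^2}{\gamma}-\frac{\log N}2\le t\right)=\exp\left(-\frac{\sqrt8}\gamma e^{-t}\right).$$
\end{prop}

\begin{proof}
We have $|K|^2=\cos^{2N-2}(\vartheta/2)$. For $s\le\Delta_N$ this gives
$$\Phi_N(s)=1-\cos^{2N}\big(s/(2\sqrt N)\big)=1-e^{-s^2/4}+O(1/N).$$
So (I2) holds with $\zeta$ Gaussian and $\E e^{it\zeta_1}=e^{-t^2}$, and \eqref{plancherel} gives $\gamma$.

The range of $P$ consists of the functions $\phi(z)=q(z)(1+|z|^2)^{-(N-1)/2}$, with $q$ a polynomial of degree less than $N$. The mean value property gives $E_{f_s}\phi(0)=\Phi_N(s)\phi(0)$. A rotation of the sphere multiplies $K(z,w)$ by $\chi(z)\overline{\chi(w)}$ for some unimodular function $\chi$, so the same identity holds at every point. Hence $E_{f_s}P=\Phi_N(s)P$, which proves (I1).
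\end{proof}

In the range of Proposition \ref{general}(b), the variance of $G_{s,N}$ is of order $s/N$. For i.i.d.\ points it is of order $s^2/N$, by Proposition \ref{iid}.

\section{Harmonic ensemble}

The harmonic ensemble was studied on spheres in \cite{BMO} and on projective spaces in \cite{ADGMS}. Here $P$ projects onto the first $L+1$ eigenspaces of the Laplacian. Its kernel with respect to $\mu$ is a normalised Jacobi polynomial,
$$K(x,y)=\frac{P_L^{(d/2,\lambda)}(\cos\theta)}{P_L^{(d/2,\lambda)}(1)},\qquad\theta=\frac{\pi\vartheta(x,y)}\Delta.$$
We have $P_L^{(d/2,\lambda)}(1)\asymp L^{d/2}$ and $N=cL^d(1+O(1/L))$. Put $\kappa=\lim\pi L/(\ell\Delta)$, which equals $(d!/2)^{1/d}$ on $\mathbb S^d$. Let
$$q_d(t)=\int_0^{\min(t,1)}(1-y^2)^{(d-1)/2}\dd y\bigg/\int_0^1(1-y^2)^{(d-1)/2}\dd y.$$

\begin{prop}\label{harmonic}
For the harmonic ensemble on a sphere, or on a real, complex or quaternionic projective space, of dimension $d\ge2$, all conclusions of Proposition \ref{general} hold with
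$$\Phi(s)=d\int_0^{\kappa s}\frac{J_{d/2}(t)^2}t\dd t,\qquad\gamma=\frac1{\pi\kappa}\int_0^\infty\frac{q_d(t)^2}{t^2}\dd t.$$
In particular, almost surely and uniformly in $s\ge0$,
$$G_{s,N}=v(s)-\Phi(s)+O\big(N^{-1/(2d)}\sqrt{\log N}\big),$$
and on $\mathbb S^d$,
$$\lim_{N\to\infty}\PP\left(\frac{\omega_dN^{1/d}D_N^2}{2\gamma\,\omega_{d-1}}-\frac{\log N}d\le t\right)=\exp\left(-\frac1\gamma\sqrt{\frac8{d-1}}\,e^{-t}\right).$$
\end{prop}

\begin{proof}
The kernels $K$ and $f_sK$ are zonal, so $E_{f_s}$ commutes with $P$. This proves (I1).

Under the measure $|K(x,y)|^2\dd\mu(y)$, the angle $\theta\in[0,\pi]$ has density
$$p(\theta)=c_L\,g(\theta)^2\cot\tfrac\theta2,\qquad g(\theta)=\sin^{d/2}\tfrac\theta2\,\cos^\lambda\tfrac\theta2\;P_L^{(d/2,\lambda)}(\cos\theta),$$
where $c_L\asymp1$. On $[\pi/2,\pi)$ we use the bound $|P_L^{(d/2,\lambda)}(\cos\theta)|\le CL^{-1/2}(\pi-\theta)^{-\lambda-1/2}$, valid for $\lambda\ge-1/2$ \cite[Theorem 7.32.2]{Szego}. It gives $p=O(1/L)$ there. On $(0,\pi/2]$, Hilb's formula \cite[Theorem 8.21.12]{Szego} gives
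$$g(\theta)=c_L'\Big(\frac\theta{\sin\theta}\Big)^{1/2}J_{d/2}(\tilde L\theta)+O(\theta^{1/2}L^{-3/2}),$$
with $c_L'\to1$ and $\tilde L=L+O(1)$. Now $(\theta/\sin\theta)\cot(\theta/2)=2/\theta+O(\theta)$ and $J_{d/2}(t)^2\le C\min(1,1/t)$. Extending $p$ by zero, we obtain
$$\int_0^\infty\Big|p(\theta)-c_L''\,\frac{J_{d/2}(\tilde L\theta)^2}\theta\Big|\dd\theta=O(1/L)$$
for a constant $c_L''$. Since $\int p=1$ and $\int_0^\infty J_{d/2}(t)^2t^{-1}\dd t=1/d$, we must have $c_L''=d+O(1/L)$.

Integrate up to $\theta=\pi s/\Delta_N$, where $\tilde L\theta=\kappa s(1+O(1/L))$. As $J_{d/2}$ is bounded, we get $\Phi_N(s)=\Phi(s)+O(1/L)$ uniformly in $s$. The corresponding density of $\zeta$ is proportional to $J_{d/2}(\kappa|z|)^2|z|^{-d}$, so (I2) holds.

Up to a constant, this density is the squared Fourier transform of a Euclidean ball of radius $\kappa$. Hence $\E e^{it\zeta_1}$ is the relative volume of the intersection of two such balls at distance $t$, namely $1-q_d(t/(2\kappa))$. Formula \eqref{plancherel} gives $\gamma$.
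\end{proof}

Since $1-\Phi(s)\sim d/(\pi\kappa s)$, the term $O(1)$ in \cite[Propositions 3 and 5]{Manskova} tends to $-1$ as $s\to\infty$. Proposition \ref{harmonic} shows that this constant can be read off a single sample, even at distances where $G_{s,N}$ is of order $N$. On $\mathbb S^2$, integration by parts gives $\gamma=16\pi^{-3}(2\mathsf G-1/3)\approx0.773$, where $\mathsf G$ is Catalan's constant. The spherical ensemble has the smaller value $\gamma\approx0.661$.

We now pass to small distances. A lower bound in probability for the separation distance on $\mathbb S^d$ was given in \cite{BMO}. We find its limit law.

\begin{prop}\label{separation}
In the setting of Proposition \ref{harmonic}, let $V$ be the Riemannian volume of $\M$. For every $t>0$,
$$\lim_{N\to\infty}\PP\Big(N^{\frac1d+\frac1{d+2}}\min_{i\ne j}\vartheta(x_i,x_j)>t\Big)=\exp\left(-\frac{\omega_{d-1}\,\kappa^2}{2V(d+2)^2}\,t^{d+2}\right).$$
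\end{prop}

\begin{proof}
As a function of $\theta$, the kernel $K$ is an even trigonometric polynomial of degree $L$ bounded by $1$. By Bernstein's inequality its fourth derivative is at most $L^4$. The value of the derivative of the Jacobi polynomial at $1$ then gives
$$K=1-\frac{L(L+d/2+\lambda+1)}{2(d+2)}\,\theta^2+O(L^4\theta^4).$$
Take $s=tN^{-1/(d+2)}$. Uniformly for $r=\vartheta_N(x,y)\le s$, we have $1-K^2\sim\kappa^2r^2/(d+2)$ and $v'(r)\sim\omega_{d-1}r^{d-1}/V$. Thus
$$\frac N2\E[G_{s,N}]=\frac N2\int_0^s(1-K^2)\,v'(r)\dd r\to\frac{\omega_{d-1}\kappa^2t^{d+2}}{2V(d+2)^2}.$$
The event in question is $\{G_{s,N}=0\}$. Since $v(s)\to0$, Lemma \ref{poisson} completes the proof.
\end{proof}

On $\mathbb S^2$ the limit is $e^{-t^4/64}$, the law found in \cite{AZ} for the spherical ensemble. So the two ensembles have the same limiting separation, while their maximal deviations differ.

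\section{Jittered sampling}

Let $A_1,\dots,A_N$ be a partition of $\M$ with $\sigma(A_i)=1/N$. Choosing one uniform point in each cell, independently, gives the determinantal process with kernel $K(x,y)=\sum_i\one_{A_i}(x)\one_{A_i}(y)$ with respect to $\mu$; see \cite{BGKZ}. Its expected pair correlation on the sphere is the subject of \cite[Section 6]{Manskova}.

\begin{prop}
Let $d\ge2$, and suppose that all cells have diameter at most $c'N^{-1/d}$, with $c'$ independent of $N$. Then, almost surely and uniformly in $s\ge0$,
$$G_{s,N}=\E[G_{s,N}]+O\big(N^{-1/(2d)}\sqrt{\log N}\big).$$
For $s\ge c'$ we have $\E[G_{s,N}]=v(s)-1$.
\end{prop}

\begin{proof}
The kernel vanishes when $\vartheta_N(x,y)>c'$. This gives the value of the mean and also \eqref{T}, so Proposition \ref{uniform} applies.
\end{proof}

Thus in all three models a single sample follows its mean uniformly over all distances. By Proposition \ref{iid}, this fails for independent points.

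\end{document}
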